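# The Minimax Optimality of Thresholding in LP Decoding at High SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a binary linear code is used on the additive white Gaussian noise channel and decoded by linear programming. Feldman, Koetter, and Vontobel showed that it can pay to truncate the log-likelihood ratios first. How much more can be gained by some other modification? We allow every preprocessor that commutes with permutations and sign changes of the coordinates, even one designed for the code and noise level at hand. The answer is "at most 1.25 dB at high SNR." If any such preprocessor gives a code family a positive error exponent, then truncation at three quarters of the noiseless value attains at least a fraction $3/4-o(1)$ of the best exponent as the SNR grows. No code-independent preprocessor of this kind can guarantee a larger fraction, even on regular expander codes with prescribed degrees $3\le d_v<d_c$. We also find the exact worst-case high-SNR loss of every odd nondecreasing map. It is 6 dB for hard decisions, and it is unbounded for truncation at or above the noiseless value.

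## I. Introduction

The linear programming (LP) decoder [2] is not a maximum-likelihood decoder, so the log-likelihood ratios (LLRs) need not be its best input. Feldman, Koetter, and Vontobel [1] demonstrated this on the additive white Gaussian noise channel (AWGNC). With unmodified LLRs, the canonical completion of [3] forces a zero error exponent on every family of $(d_v,d_c)$-regular low-density parity-check (LDPC) codes with $3\le d_v<d_c$. With LLRs that are truncated, or reduced to their signs, suitable expander codes have a positive exponent at high SNR.

This separates zero exponents from positive ones, but it does not compare the positive ones. It leaves open where one should truncate, and whether a more elaborate modification could do much better. We study both questions in the following setup.

- A nonzero binary linear code of length $n$ is given by a parity-check matrix $H$, which need not be sparse.
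- A codeword is mapped by $0\mapsto+1$, $1\mapsto-1$ and sent over an AWGNC with noise variance $\sigma^2$. The LLRs are normalized as in [1], so their vector $\boldsymbol\lambda$ equals the channel output.
- A *preprocessor* is a measurable map $\Phi:\mathbb R^n\to\mathbb R^n$ that commutes with all permutations and all sign changes of the coordinates. It may be designed with knowledge of $H$ and $\sigma$.
- The LP decoder is run on $\Phi(\boldsymbol\lambda)$. Its block error probability is $P_\Phi(H)$, where, as usual, ties count as errors.
- For a family $\{H_n\}$ of increasing lengths and an odd map $\mu:\mathbb R\to\mathbb R$, applied to each coordinate, we put
$$E_\mu(\sigma)\triangleq\limsup_{n}\frac1n\ln\frac1{P_\mu(H_n)},\qquad E^*(\sigma)\triangleq\limsup_n\,\sup_\Phi\frac1n\ln\frac1{P_\Phi(H_n)}.$$

Besides odd maps, preprocessors include rank-based weights and thresholds computed from the received magnitudes. They do not include position-dependent weights. Some restriction is necessary, since otherwise $\Phi$ could itself be a maximum-likelihood decoder.

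The thresholding map of [1] is
$$\mu_{\mathrm T,W}(y)\triangleq\max\{-W,\min\{W,y\}\},$$
and we abbreviate its exponent to $E_W$. The main theorem of [1] is stated for $W\ge1$, with the remark that any $W>0$ will do. We show that one value is distinguished. If $E^*$ is positive at some noise level, then
$$\liminf_{\sigma\to0}\frac{E_{3/4}(\sigma)}{E^*(\sigma)}\ge\frac34 .$$
Both exponents then grow like $1/\sigma^2$, so this is a loss of at most $10\log_{10}(4/3)\approx1.25$ dB. We also construct pairs of regular LDPC codes such that every preprocessor loses nearly this much on one of the two. In the worst case over codes, every other threshold, and every nondecreasing quantizer with finitely many levels, loses strictly more.

The earlier analyses known to us fix the decoder input and bound its performance. Examples are the girth-based bounds for unmodified LLRs [4], [5] and the expansion-based bounds for hard decisions [6], [7]. For iterative decoders, clipping levels have been optimized numerically for particular ensembles [8]. We know of no earlier bound that compares one LLR map with all the others under LP decoding.

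Closest in spirit is Forney's generalized minimum distance decoding [9], in which clipped reliabilities are viewed as convex combinations of errors-and-erasures patterns. (See [10] for its thresholds on the AWGNC.) We borrow that view. There, however, the correctable patterns are described by the minimum distance alone, whereas here they depend on the shapes of the pseudo-codewords. The constant $4/3$ comes from a conflict between two such shapes.

Sec. II recalls LP decoding. Sec. III introduces a pseudo-weight that limits all preprocessors at once. Sec. IV presents the main results, and Secs. V and VI construct the codes that show them to be tight.

## II. LP Decoding

Given an input $\mathbf u\in\mathbb R^n$, the LP decoder minimizes $\langle\mathbf x,\mathbf u\rangle$ over the fundamental polytope of $H$. By the symmetry of this polytope [2], and because $\Phi$ commutes with sign changes, we may assume that the zero codeword was sent. Thus $\boldsymbol\lambda\sim\mathcal N(\mathbf 1,\sigma^2I)$.

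Write $N(\cdot)$ for neighborhoods in the Tanner graph, and put $\omega(S)\triangleq\sum_{i\in S}\omega_i$. The conic hull of the polytope is the fundamental cone $\mathcal K(H)$ [3]. It consists of the vectors $\boldsymbol\omega\ge\mathbf 0$ with
$$2\omega_i\le\omega(N(j))\quad\text{for every check $j$ and every }i\in N(j).\tag{1}$$

**Definition 1.** A vector $\mathbf u$ is *bad* if $\langle\boldsymbol\omega,\mathbf u\rangle\le0$ for some nonzero $\boldsymbol\omega\in\mathcal K(H)$. Such an $\boldsymbol\omega$ is a *witness* for $\mathbf u$. □

The decoder fails exactly on the bad inputs. A bad vector remains bad if it is multiplied by a nonnegative constant or if its entries are decreased.

It is convenient to express probabilities as distances, so we define
$$R_\Phi\triangleq\sigma\sqrt{2\ln(1/P_\Phi)},\qquad D_\mu\triangleq\inf\big\{\|\mathbf y-\mathbf 1\|_2^2:\ \mu(\mathbf y)\text{ is bad}\big\}.$$
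The next proposition collects standard Gaussian estimates.

**Proposition 1.**

(a) If $\mathbf Y\sim\mathcal N(\mathbf y,\sigma^2I)$ and $\Phi(\mathbf Y)$ is bad with probability at least $q>0$, then
$$R_\Phi\le\|\mathbf y-\mathbf 1\|_2+\sigma\sqrt{2\ln(1/q)}.$$

(b) If $\mu$ is odd and nondecreasing, then
$$\sqrt{D_\mu}-\sigma\sqrt n\le R_\mu\le\sqrt{D_\mu}+\sigma\sqrt{2n\ln2}.$$

*Proof.* (a) Put $a=\ln(1/P_\Phi)$ and $b=\|\mathbf y-\mathbf 1\|_2^2/(2\sigma^2)$. The likelihood ratio of the two Gaussian laws has $t$-th moment $e^{t(t-1)b}$. For $t>1$, Hölder's inequality therefore gives
$$\ln(1/q)\ge(1-1/t)a-(t-1)b.$$
If $a>b>0$, the choice $t=\sqrt{a/b}$ yields $\sqrt a\le\sqrt b+\sqrt{\ln(1/q)}$. In the other cases this inequality is immediate.

(b) An error requires $\|\boldsymbol\lambda-\mathbf 1\|_2\ge\sqrt{D_\mu}$. This norm has mean at most $\sigma\sqrt n$, so Gaussian concentration gives the lower bound. For the upper bound, let $\mu(\mathbf y)$ be bad. With probability $2^{-n}$ we have $\mathbf Y\le\mathbf y$, and then $\mu(\mathbf Y)$ is bad. Now apply (a). ∎

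## III. The Ternary Pseudo-Weight and its Implications

Suppose that noise moves some coordinates from $+1$ to $0$ and others from $+1$ to $-1$. The first kind carry no sign, and the second kind look exactly as reliable as the correct coordinates. One expects preprocessing to be useless against such a pattern.

**Definition 2.** The *minimum ternary pseudo-weight* of $H$ is
$$\Delta\triangleq\min\big\{\|\mathbf t-\mathbf 1\|_2^2:\ \mathbf t\in\{-1,0,1\}^n\text{ is bad}\big\}.$$
For a family we put $\bar\Delta\triangleq\limsup_n\Delta(H_n)/n$. □

An erasure costs 1 and an error costs 4, so $\Delta$ mixes the pseudo-weights of the erasure channel and the binary symmetric channel [11].

A preprocessor may be discontinuous, and its value at the single point $\mathbf t$ says nothing about its error probability. We therefore average over its symmetries. (A different averaging argument, which also rests on the convexity of the success region, appears in [12].) The symbol $\circ$ denotes the coordinatewise product.

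**Proposition 2.** Let $\mathbf m$ equal $w\in\mathbb R$ on a set $F\subseteq[n]$ and $1$ elsewhere, and let $\mathbf X\sim\mathcal N(\mathbf m,\sigma^2I)$. Let $a$ and $b$ be the averages of the entries of $\Phi(\mathbf X)$ on $F$ and outside $F$, an empty average being zero. Suppose that $\mathbf s\in\{\pm1\}^n$ and a nonzero $\boldsymbol\omega\in\mathcal K(H)$ satisfy
$$a\sum_{i\in F}s_i\omega_i+b\sum_{i\notin F}s_i\omega_i\le0\tag{2}$$
with probability at least $q>0$. Then
$$R_\Phi\le\|\mathbf s\circ\mathbf m-\mathbf 1\|_2+\sigma\sqrt{2\ln(n^2/q)}.$$

*Proof.* A cyclic shift of $F$ and a cyclic shift of its complement generate a group of at most $n^2$ permutations $\pi$. The left side of (2) is the average of $\langle\boldsymbol\omega,\mathbf s\circ\pi\Phi(\mathbf X)\rangle$ over this group. So when (2) holds, at least one of the vectors
$$\mathbf s\circ\pi\Phi(\mathbf X)=\Phi(\mathbf s\circ\pi\mathbf X)$$
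is bad. Each $\mathbf s\circ\pi\mathbf X$ has law $\mathcal N(\mathbf s\circ\mathbf m,\sigma^2I)$. By the union bound, Prop. 1(a) applies with probability $q/n^2$. ∎

**Theorem 3.** For every $H$, every $\sigma>0$, and every preprocessor $\Phi$,
$$R_\Phi\le\sqrt\Delta+2\sigma\sqrt{\ln(2n)}.$$
Hence every family satisfies $E^*(\sigma)\le\bar\Delta/(2\sigma^2)$ for all $\sigma>0$.

*Proof.* Let $\mathbf t$ attain $\Delta$, with witness $\boldsymbol\omega$. Let $F$ be the zero set of $\mathbf t$, and take $w=0$. Consider the at most four vectors $\mathbf s$ that are constant on $F$ and agree outside $F$ with either $\mathbf t$ or $\mathbf 1$. Each has $\|\mathbf s\circ\mathbf m-\mathbf 1\|_2^2\le\Delta$.

For every outcome $(a,b)$, one of them makes both terms of (2) nonpositive. On $F$, take the sign opposite to $a$. Outside $F$, take $\mathbf t$ if $b\ge0$ and $\mathbf 1$ otherwise. Thus one fixed $\mathbf s$ satisfies (2) with probability at least $1/4$, and Prop. 2 applies. ∎

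To use $\Delta$ in the other direction, we interpolate the cost $(1-t)^2$ linearly between $t=-1,0,1$:
$$\psi(u)\triangleq\max\{1-u,\ 1-3u\}.$$

**Proposition 4.** Every bad $\mathbf u\in[-1,1]^n$ satisfies $\sum_i\psi(u_i)\ge\Delta-3$.

*Proof.* Let $\boldsymbol\omega$ be a witness. Choose a unit cube with corners in $\{-1,0,1\}^n$ that contains $\mathbf u$, and intersect it with the half-space $\langle\boldsymbol\omega,\mathbf v\rangle\le0$. On this polytope $\sum_i\psi(v_i)$ is affine, so it is minimized at a vertex. A vertex has at most one non-integer coordinate. Rounding that coordinate down gives a bad ternary vector and raises the sum by at most 3. ∎

## IV. Comparing Quantizers and Thresholds

We first show that one fixed threshold comes within a factor $3/4$ of the limit in Th. 3.

**Theorem 5.** For every $H$, every $\sigma>0$, and every $\theta\in[0,1]$, the map $\mu=\mu_{\mathrm T,3/4}$ satisfies
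$$\ln\frac1{P_\mu}\ge\frac{3\theta}4\cdot\frac{\Delta-3}{2\sigma^2}-2n\,e^{-\theta(1-\theta)/(8\sigma^2)}.\tag{3}$$
Consequently, for every family,
$$E_{3/4}(\sigma)\ge\frac{3\theta}4E^*(\sigma)-2e^{-\theta(1-\theta)/(8\sigma^2)}.\tag{4}$$
If $E^*$ is positive at some noise level, then $\liminf_{\sigma\to0}E_{3/4}(\sigma)/E^*(\sigma)\ge3/4$.

*Proof.* Put $u_i=\frac43\mu(\lambda_i)\in[-1,1]$. Then
$$\psi(u_i)\le\max\{0,\ 1-\tfrac43\lambda_i,\ 1-4\lambda_i\}.$$
With $t=3\theta/(8\sigma^2)$ it follows that
$$\mathbb E\,e^{t\psi(u_i)}\le1+e^{-t/3+8t^2\sigma^2/9}+e^{-3t+8t^2\sigma^2}\le1+2e^{-\theta(1-\theta)/(8\sigma^2)}.$$
By Prop. 4, an error requires $\sum_i\psi(u_i)\ge\Delta-3$. Markov's inequality now gives (3), and Th. 3 gives (4).

If $E^*$ is positive somewhere, then $\bar\Delta>0$ by Th. 3. Taking $\theta=1$ in (3) gives $E_{3/4}(\sigma)\ge\frac34\bar\Delta/(2\sigma^2)-2$, while $E^*(\sigma)\le\bar\Delta/(2\sigma^2)$. This proves the last claim. ∎

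Could another map have a better guarantee? To answer this we measure each map by its worst case.

**Definition 3.** The *loss* of an odd map $\mu$ is
$$L(\mu)\triangleq\sup\ \limsup_{\sigma\to0}\frac{E^*(\sigma)}{E_\mu(\sigma)}.$$
The supremum is over all families for which $E^*$ is positive at some noise level. □

**Definition 4.** A Tanner graph with $n$ variable nodes is an *$(\alpha n,\delta d_v)$-expander* if $|N(S)|\ge\delta d_v|S|$ for every set $S$ of at most $\alpha n$ variable nodes. A *regular expander family* consists of $(d_v,d_c)$-regular graphs with this property for a common $\alpha>0$. □

From now on we fix arbitrary degrees $3\le d_v<d_c$ and an arbitrary $\delta$ with $1/2<\delta<1-1/d_v$. The constant $\alpha$ may depend on the family.

**Theorem 6.** Let $\mu$ be odd, nondecreasing, and not identically zero. Put $\hat\mu\triangleq\mu/\sup\mu$, with $\hat\mu\equiv0$ if $\mu$ is unbounded. Then
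$$L(\mu)=\sup_{y<1}\frac{\psi(\hat\mu(y))}{(1-y)^2}.\tag{5}$$
The same value results if only regular expander families are allowed in Def. 3.

*Proof.* This is proved in Sec. V. ∎

Elementary maximization in (5) gives the following values.

| Map | Loss |
|---|---|
| Unmodified LLRs | $\infty$ |
| Thresholding, $W\ge1$ | $\infty$ |
| Thresholding, $3/4\le W<1$ | $1/\big(4W(1-W)\big)$ |
| Thresholding, $3/5\le W\le3/4$ | $9/\big(4W(3-W)\big)$ |
| Thresholding, $0<W\le3/5$ | $4/(1+W)^2$ |
| Two-level quantizer | $4$ |
| Best three-level quantizer (zero on $[-\frac13,\frac13]$) | $9/4$ |

An infinite loss means that no constant works for all families. It does not contradict [1], where thresholds $W\ge1$ give positive exponents on particular families.

Formula (5) also explains the value $W=3/4$. With $v=\hat\mu(1/2)$, the points $y=\pm1/2$ give
$$L(\mu)\ge\max\big\{4(1-v),\ \tfrac49(1+3v)\big\}\ge\tfrac43 .$$
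Moreover, $L(\mu)=4/3$ holds exactly when
$$1-\tfrac43(1-y)^2\le\hat\mu(y)\le\tfrac49(1+y)^2-\tfrac13\qquad(0\le y<1).$$
These two parabolas touch at $y=1/2$. Their common tangent is the line $4y/3$, which passes through the origin and reaches 1 at $y=3/4$. Thresholding at $3/4$ is not the only minimizer, but every minimizer has slope $4/3$ at $y=1/2$. In particular, no nondecreasing quantizer with finitely many levels is one.

Our last theorem shows that the constant cannot be improved by giving up monotonicity, by using the whole received vector, or by adapting to $n$ and $\sigma$.

**Theorem 7.** For every $\varepsilon>0$ there are two regular expander families $\{A_n\}$ and $\{B_n\}$ with the same lengths, two odd maps $\mu_A$ and $\mu_B$, and constants $c,\sigma_0>0$ with the following property. For each of these lengths and each $\sigma\le\sigma_0$, both $P_{\mu_A}(A_n)$ and $P_{\mu_B}(B_n)$ are at most $e^{-cn/\sigma^2}$, and every preprocessor $\Phi$ satisfies
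$$P_\Phi(A_n)\ge P_{\mu_A}(A_n)^{3/4+\varepsilon}\quad\text{or}\quad P_\Phi(B_n)\ge P_{\mu_B}(B_n)^{3/4+\varepsilon}.$$

*Proof.* This is also proved in Sec. V. ∎

Both codes have a pseudo-codeword with three fifths of its mass spread evenly over a set $F$. In $A_n$ the remaining mass sits on few coordinates, which the noise can flip cheaply. In $B_n$ it is spread thinly over many. The first code is harmed if a received magnitude of $1/2$ is trusted too little, and the second if it is trusted too much.

The optimality proved here is a worst-case statement about exponents at high SNR. For a given code another map may be better, by up to 1.25 dB at high SNR. We make no claim about the largest noise level at which decoding succeeds.

## V. Proof of Theorems 6 and 7

We first describe a simple cone and state that it can be embedded in a regular expander. We then choose its parameters in two ways.

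**Definition 5.** A *chain* with positive rational proportions $c_0,\dots,c_m$ and scale $M$ consists of disjoint sets $V_0,\dots,V_m\subseteq[n]$ with $|V_j|=c_jM$. Its cone $\mathcal K_0$ consists of the vectors that vanish outside these sets, take a constant value $x_j\ge0$ on each $V_j$, and satisfy $x_{j-1}\le2x_j$ for $1\le j\le m$. □

The constraints say that $2^jx_j$ is nondecreasing. Hence $\mathcal K_0$ is generated by $\boldsymbol\omega^{(0)},\dots,\boldsymbol\omega^{(m)}$, where $\boldsymbol\omega^{(k)}$ equals $2^{-j}$ on $V_j$ for $j\ge k$ and vanishes elsewhere.

**Proposition 8.** Fix the proportions. For every sufficiently large integer $C$ there are $\alpha>0$ and a positive integer $M_0$ such that the following holds. For every positive multiple $M$ of $M_0$ there is a $(d_v,d_c)$-regular $(\alpha n,\delta d_v)$-expander $H$ of length $n=CM$, with a chain of scale $M$, such that:

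(i) $\mathcal K_0\subseteq\mathcal K(H)$;

(ii) every bad $\mathbf u\in[-1,1]^n$ with at most $64M$ entries below $1/2$ has a witness in $\mathcal K_0$.

The construction is given in Sec. VI. The two maps that will serve as competitors are odd, and for $y\ge0$ they are defined by
$$\mu_A(y)\triangleq\min\{1,2y\},\qquad\mu_B(y)\triangleq\min\{1,(2y+y^2)/3\}.$$
Since $1-(1-y)^2=2y-y^2$, all real $y$ satisfy
$$\mu_A(y)\ge1-(1-y)^2,\qquad3\mu_B(y)\ge1-(1-y)^2.\tag{6}$$
Both maps are 2-Lipschitz and equal 1 at $y=1$, so
$$\mu_A(y),\ \mu_B(y)\ge1-2|1-y|.\tag{7}$$
By (7), if $\|\mathbf y-\mathbf 1\|_2^2\le4M$, then $\mu_A(\mathbf y)$ and $\mu_B(\mathbf y)$ have at most $64M$ entries below $1/2$. Thus (ii) applies to them.

**Proposition 9.** Let $r\in(0,1)$ be rational and let $\varepsilon>0$. There are regular expander families $\{A_n\}$ and $\{B_n\}$, with the same lengths $n=CM$ for a constant $C$, such that:

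1. Each fundamental cone contains a vector $\boldsymbol\omega$ that equals 1 on $F\triangleq[M]$ and has total mass $rM$ outside $F$. For $A_n$, this vector has at most $\varepsilon M$ nonzero entries outside $F$.
2. $D_{\mu_A}(A_n)\ge(1-r)M$ and $D_{\mu_B}(B_n)\ge(1+3r-\varepsilon)M$.

*Proof.* We apply Prop. 8 to two chains, using a common $C$ and common values of $M$.

*The family $A_n$.* Take $c_m=1$ and $c_j=r/(2^{m+1}-2)$ for $j<m$. Label the coordinates so that $V_m=F$. For large $m$, the vector $2^m\boldsymbol\omega^{(0)}$ has the properties in item 1.

Suppose that $\mu_A(\mathbf y)$ is bad and $\|\mathbf y-\mathbf 1\|_2^2\le4M$. There is a witness in $\mathcal K_0$. It has $x_m>0$, so we may scale it to $x_m=1$. Its mass outside $F$ is then at most $rM$. As $\mu_A\ge-1$, we get $\sum_{i\in F}\mu_A(y_i)\le rM$. By (6), $\|\mathbf y-\mathbf 1\|_2^2\ge(1-r)M$.

*The family $B_n$.* Take $c_0=1$, $V_0=F$, and $c_j=r2^{-m}$ for $0<j<m$. Determine $c_m$ from $\sum_{j\ge1}c_j2^{-j}=r$. Then $\boldsymbol\omega^{(0)}$ is as in item 1, and for $k\ge1$,
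$$\|\boldsymbol\omega^{(k)}\|_1\ge c_m2^{-m}M\ge rM/2,\qquad\|\boldsymbol\omega^{(k)}\|_2^2\le2^{1-m}M.$$
Choose $m$ so large that $\kappa\triangleq6\cdot2^{-m/2}<\min\{r/2,\varepsilon/3\}$.

Let $\|\mathbf y-\mathbf 1\|_2^2<(1+3r-\varepsilon)M$. By (7) and the Cauchy–Schwarz inequality,
$$\langle\boldsymbol\omega^{(k)},\mu_B(\mathbf y)\rangle\ge\|\boldsymbol\omega^{(k)}\|_1-\kappa M>0\qquad(k\ge1).$$
The vector $\boldsymbol\omega^{(0)}$ is the indicator of $F$ plus $\boldsymbol\omega^{(1)}$. Using (6) on $F$, we obtain
$$\langle\boldsymbol\omega^{(0)},\mu_B(\mathbf y)\rangle\ge\tfrac13\big(M-\|\mathbf y-\mathbf 1\|_2^2\big)+(r-\kappa)M>0.$$
So $\mu_B(\mathbf y)$ has no witness in $\mathcal K_0$, and by (ii) it is not bad. ∎

*Proof of Theorem 6.* Let $\rho$ be the right side of (5). Suppose first that $\rho<\infty$. Then $\hat\mu(y)\to1$ as $y\uparrow1$, so $\mu$ is bounded and $\hat\mu=1$ on $[1,\infty)$. Hence $\psi(\hat\mu(y))\le\rho(1-y)^2$ for all real $y$, and Prop. 4 gives $D_\mu\ge(\Delta-3)/\rho$. Prop. 1(b) and Th. 3 now yield $L(\mu)\le\rho$.

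For the reverse inequality, we use the families of Prop. 9. If one of them has $D_\mu\le aM$ while its competitor has $D\ge bM$, with $a,b>0$, then Prop. 1(b) and $n=CM$ give
$$\liminf_{\sigma\to0}E^*(\sigma)/E_\mu(\sigma)\ge b/a.$$
Fix $y<1$ and put $u=\hat\mu(y)$. We must show that $L(\mu)\ge\psi(u)/(1-y)^2$. This is trivial for $u=1$, which leaves two cases.

1. Suppose that $0\le u<1$. Choose a rational $r\in(u,1)$, and then $T>0$ with $\mu(y)\le r\mu(T)$. In $A_n$, let the received vector equal $y$ on $F$, $-T$ on the rest of the support of $\boldsymbol\omega$, and 1 elsewhere. Its image under $\mu$ is bad, so
$$L(\mu)\ge\frac{1-r}{(1-y)^2+\varepsilon(1+T)^2}.$$
Let $\varepsilon\downarrow0$ and then $r\downarrow u$.

2. Suppose that $u<0$, so that $\mu$ is bounded. Choose a rational $r\in(0,-u)$. In $B_n$, let the received vector equal $y$ on $F$ and 1 elsewhere. Its image is bad because $\mu(y)+r\mu(1)\le0$, so
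$$L(\mu)\ge\frac{1+3r-\varepsilon}{(1-y)^2}.$$
Let $\varepsilon\downarrow0$ and then $r\uparrow-u$.

Only regular expander families were used, which proves the last assertion as well. ∎

*Proof of Theorem 7.* Apply Prop. 9 with $r=2/3$ and a small $\varepsilon'$. By Prop. 1(b),
$$R_{\mu_A}(A_n)\ge\sqrt{M/3}-\sigma\sqrt n,\qquad R_{\mu_B}(B_n)\ge\sqrt{(3-\varepsilon')M}-\sigma\sqrt n.\tag{8}$$
For small $\sigma_0$ this gives the bounds $e^{-cn/\sigma^2}$.

Given $\Phi$, use Prop. 2 with $F=[M]$ and $w=1/2$. The law of $(a,b)$ is the same for the two codes.

- For $A_n$, let $\mathbf s$ be negative exactly on the part of the support of $\boldsymbol\omega$ outside $F$. The left side of (2) is $M(a-\frac23b)$.
- For $B_n$, let $\mathbf s$ be negative exactly on $F$. The left side of (2) is $-M(a-\frac23b)$.

One of these two quantities is nonpositive with probability at least $1/2$. Since $2\ln(2n^2)\le4n$, we conclude that
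$$R_\Phi(A_n)\le\sqrt{(\tfrac14+4\varepsilon')M}+2\sigma\sqrt n\quad\text{or}\quad R_\Phi(B_n)\le\sqrt{\tfrac94M}+2\sigma\sqrt n.\tag{9}$$
Compare (8) with (9), noting that $\frac{1/4}{1/3}=\frac{9/4}{3}=\frac34$ and $n=CM$. If we choose first $\varepsilon'$ and then $\sigma_0$ small enough, the relevant ratio of squared radii is at most $3/4+\varepsilon$. This is the assertion. ∎

## VI. Proof of Proposition 8

Checks of degree two would force the values on each $V_j$ to be equal, and checks of degree three would give $x_{j-1}\le2x_j$. We pad such checks to degree $d_c$ with variable nodes of a much larger expander. A pseudo-codeword can then leave $\mathcal K_0$ only by placing a large mass on that expander.

We view a $d_v$-regular graph as a $(d_v,2)$-regular Tanner graph whose checks are its edges. A graph has *edge expansion* $h$ if at least $h|S|$ edges leave each set $S$ containing at most half of the vertices.

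We use three standard facts [13]–[16]. Let $k\in\{2,d_c\}$ and $\delta_1<1-1/d_v$. There are constants $\alpha\in(0,1)$ and $h_0>0$ such that a uniformly random $(d_v,k)$-regular Tanner graph on $n$ variable nodes (a simple $d_v$-regular graph if $k=2$) has the following properties with probability tending to one.

- It is an $(\alpha n,\delta_1d_v)$-expander.
- It has $o(n)$ cycles of any fixed length.
- If $k=2$, it has edge expansion $h_0$.

**Proposition 10.** There are $\alpha,\eta,h\in(0,1)$ such that, for $k\in\{2,d_c\}$ and every large multiple $n$ of $k$, some $(d_v,k)$-regular Tanner graph on $n$ variable nodes has a set $Z$ of at least $\eta n$ checks with the following properties. The checks in $Z$ have pairwise disjoint neighborhoods. After any subset of $Z$ is deleted, the graph is an $(\alpha n,\delta d_v)$-expander and, if $k=2$, has edge expansion $h$.

*Proof.* Choose $\delta_1\in(\delta,1-1/d_v)$, an integer $\ell$ with $1/\ell\le(\delta_1-\delta)d_v$, and a graph with the properties above. For all but $o(n)$ checks, the ball of radius $2\ell$ induces a tree. If $\eta$ is small, we can greedily select $\lceil\eta n\rceil$ such checks at pairwise distances greater than $4\ell$. Call this set $Z$.

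It suffices to verify expansion for sets $S$ with $|S|\le\alpha n$ such that $S\cup N(S)$ is connected in the original graph and meets $Z$.

- If $|S|<\ell$, this subgraph is a tree containing exactly one element of $Z$. It has $(d_v-1)|S|+1$ checks, of which at least $(d_v-1)|S|$ survive.
- If $|S|\ge\ell$, connectedness gives at least $\ell$ elements of $S$ within distance $2\ell$ of each check in $Z\cap N(S)$. These balls are disjoint. So at most $|S|/\ell$ checks are lost, and at least $\delta d_v|S|$ survive.

Now let $k=2$. After the deletion, at least $2|N(S)|-d_v|S|\ge(2\delta-1)d_v|S|$ edges leave any set $S$ with $|S|\le\alpha n$. If $\alpha n<|S|\le n/2$, then at least $h_0|S|-|Z|\ge h_0|S|/2$ edges leave $S$, provided $\eta$ is small. ∎

We also need the fact that small sets carry little of the mass of a pseudo-codeword. Bazzi and Audah [17] proved a property of this kind, called asymptotic strength, for sufficiently good expanders. The proof below uses the sorting argument of [18].

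**Proposition 11.** Consider an $(\alpha n,\delta d_v)$-expander with $\alpha<1$, variable degrees at most $d_v$, and check degrees at most $d_c$. Put $\gamma\triangleq(2\delta-1)/d_c$. Every $\boldsymbol\omega$ in its fundamental cone and every set $S$ of variable nodes satisfy
$$\omega(S)\le\big(|S|/(\alpha n)\big)^\gamma\,\|\boldsymbol\omega\|_1 .$$

*Proof.* Sort the entries so that $\omega_1\ge\omega_2\ge\cdots$, and put $T_s\triangleq\omega([s])$. Let $1\le s\le\alpha n$. Summing the largest neighboring entry over the checks in $N([s])$ gives
$$\sum_{i\le s}\omega_i\big(|N([i])|-|N([i-1])|\big)\ge\delta d_vT_s,$$
by summation by parts and expansion. There are at most $d_vs$ such checks, so (1) yields
$$2\delta d_vT_s\le d_vT_s+d_vd_c\,s\,\omega_{s+1}.$$
Hence $T_{s+1}\ge(1+\gamma/s)T_s\ge(1+1/s)^\gamma T_s$. Multiply these inequalities from $s=|S|$ to $\lfloor\alpha n\rfloor$. If $S$ is empty or $|S|>\alpha n$, there is nothing to prove. ∎

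**The construction.** Take $\alpha,\eta,h$ from Prop. 10. Fix a rational $\xi>0$ with $3\xi/2\le\eta c_j$ for all $j$, and put $J\triangleq\xi M$ and $V\triangleq\bigcup_jV_j$. Let $M_0$ be large and such that $J$ is even and $M$ and all $|V_j|$ are multiples of $2d_c$.

1. Place on each $V_j$ a graph from Prop. 10 with $k=2$.
2. For $1\le j\le m$, add $J$ *link checks*, each adjacent to one node of $V_{j-1}$ and two nodes of $V_j$. Each set $V_j$ has to supply an even number of nodes, at most $3J$. We obtain them as the endpoints of edges deleted from its set $Z$, and use each endpoint once. All nodes of $V$ again have degree $d_v$.
3. There are now $g\le d_v|V|$ checks, of degrees two and three. To reach degree $d_c$ they need $d_cg-d_v|V|=d_cz$ further edges, where $z\le g$ is an integer.
4. On the set $U$ of the other $n-|V|$ variable nodes, place a graph from Prop. 10 with $k=d_c$. For large $C$ we have $|U|\ge n/2$ and $z\le\eta|U|$. Delete $z$ checks from its set $Z$, and let $U_0$ be the set of their $d_cz$ neighbors. Use each node of $U_0$ for exactly one of the missing edges in step 3.

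The resulting graph $H$ is $(d_v,d_c)$-regular. The surviving checks of the graphs on $V_0,\dots,V_m$ and $U$ form disjoint sets, and each of these graphs is an expander. So $H$ is an $(\alpha'n,\delta d_v)$-expander with $\alpha'=\alpha\min\{1/2,\min_jc_j/C\}$.

**Property (i).** A vector in $\mathcal K_0$ takes the values $(x_j,x_j,0,\dots,0)$ on a check that comes from an edge, the values $(x_{j-1},x_j,x_j,0,\dots,0)$ on a link check, and only zeros on every other check. In each case (1) holds.

**Property (ii).** Let $\mathbf u$ be as in (ii), with witness $\boldsymbol\omega\in\mathcal K(H)$. Put $\beta\triangleq\omega(U)$ and $\beta_0\triangleq\omega(U_0)$. The restriction of $\boldsymbol\omega$ to $U$ lies in the fundamental cone of the surviving graph on $U$. Also, $|U_0|\le d_vd_cM\sum_jc_j$ and $|U|\ge CM/2$. Prop. 11 therefore gives
$$\beta_0\le\varepsilon_C\beta,\qquad\omega\big(\{i\in U:u_i<1/2\}\big)\le\varepsilon_C\beta,\tag{10}$$
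where $\varepsilon_C$ does not depend on $M$ and tends to zero as $C\to\infty$.

For a surviving edge $\{v,v'\}$ of a graph on some $V_j$, (1) bounds $|\omega_v-\omega_{v'}|$ by the mass on the nodes of $U_0$ attached to that check. These differences thus sum to at most $\beta_0$. Let $x_j$ be a median of $\boldsymbol\omega$ on $V_j$. Apply edge expansion to the sets $\{v\in V_j:\omega_v>t\}$ for $t>x_j$ and $\{v\in V_j:\omega_v<t\}$ for $t<x_j$, and integrate over $t$. This gives
$$\sum_j\sum_{v\in V_j}|\omega_v-x_j|\le\beta_0/h.\tag{11}$$

The $J$ link checks between $V_{j-1}$ and $V_j$ have disjoint neighborhoods. Summing (1) over them, with $i$ the node in $V_{j-1}$, and using (11), we get
$$x_{j-1}\le2x_j+\tau,\qquad\tau\triangleq(1+1/h)\beta_0/J.$$
So the vector $\boldsymbol\omega'$ that equals $x_j+\tau$ on each $V_j$ and vanishes on $U$ lies in $\mathcal K_0$. By (11),
$$\sum_{v\in V}|\omega_v-\omega'_v|\le K\beta_0,\qquad K\triangleq\frac1h+\frac{1+1/h}{\xi}\sum_jc_j .$$
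The constant $K$ depends on neither $C$ nor $M$. Since $|u_i|\le1$, this bound and (10) give
$$0\ge\langle\boldsymbol\omega,\mathbf u\rangle\ge\langle\boldsymbol\omega',\mathbf u\rangle+\Big(\tfrac12-\big(K+\tfrac32\big)\varepsilon_C\Big)\beta .$$
For large $C$ the coefficient of $\beta$ is positive. If $\beta>0$, then $\langle\boldsymbol\omega',\mathbf u\rangle<0$, so $\boldsymbol\omega'$ is a witness. If $\beta=0$, then $\beta_0=0$ and $\boldsymbol\omega=\boldsymbol\omega'$. In both cases $\mathbf u$ has a witness in $\mathcal K_0$. This proves Prop. 8, and with it Ths. 6 and 7. ∎
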